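\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Degree-Free Depth and Exact Learning Rates for Deep ReLU Nets with Composite Polynomial Features}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deep nets can learn a smooth function of a few polynomial features at a rate governed by the number of features. Han, Yu, Lin and Zhou proved this up to a logarithmic factor, for sparse polynomials and with a depth proportional to their degree. We determine how the problem actually depends on the sparsity $\mu$ and the degree $\jmath$. If each feature involves at most $D$ variables, both enter only through $\kappa=\min\{\mu,[\log(e\mu)\log(e\jmath)]^D\}$. For $m$ samples, $d^*$ features and smoothness $r$, the minimax rate is $m^{-2r/(2r+d^*)}+\kappa\log m/m$, uniformly over $\kappa\le m^{1-\zeta}$ for any fixed $\zeta>0$. Empirical risk minimization over all ReLU nets with a given number of nonzero weights attains this rate at a depth independent of $\mu$, $\jmath$ and $m$. In particular, the rate $m^{-2r/(2r+d^*)}$ holds without any sparsity for degrees up to $\exp(m^c)$.
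\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{any} regression functions are simple functions of a few complicated features. A deep neural network (deep net) is expected to find the features and fit the function in one step. A theory of this process should say how many layers, weights and samples a given kind of feature costs.

Han, Yu, Lin and Zhou \cite{Han} studied this question for
\begin{equation}\label{model}
f(x)=g\big(P_1(x),\dots,P_{d^*}(x)\big),
\end{equation}
where $g$ has smoothness $r$ and the $P_k$ are polynomials of degree $\jmath$ with $\mu$ bounded coefficients, acting on disjoint groups of variables. Their main theorem gives the rate $m^{-2r/(2r+d^*)}\log m$ for empirical risk minimization (ERM) on ReLU nets with a prescribed weight-sharing structure. The depth grows linearly with $\jmath$, and both $\mu$ and $\jmath$ are limited by powers of the sample size $m$.

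For fixed $\mu$ and $\jmath$ the problem is now well understood. General compositions of smooth functions are treated up to logarithmic factors in \cite{SH,KL,NL}, and Nagler \cite{Nagler} removed the logarithm for H\"older balls. These results do not give the cost of the features, however. They measure an inner function by its H\"older norm, which grows like a power of $\jmath$ already for $t^\jmath$.

Our first aim is to separate the depth from the degree. Let $D$ be the size of the largest group and put
\begin{equation}\label{kappa}
\kappa=\kappa(\mu,\jmath):=\min\big\{\mu,\ [\log(e\mu)\log(e\jmath)]^D\big\}.
\end{equation}
We show that for every $N\ge\kappa$, a net of bounded depth with $O(N)$ nonzero weights extracts each feature to any fixed power of $1/N$. No weight sharing is needed.

Our second aim is the exact learning rate. We prove that ERM on nets of bounded depth has generalization error of order
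\begin{equation}\label{rate}
m^{-\frac{2r}{2r+d^*}}+\frac{\kappa\log m}{m}
\end{equation}
for all $\mu$ and $\jmath$, and that no estimator does better when $\kappa\le m^{1-\zeta}$. This replaces the sufficient condition on $(\mu,\jmath)$ in \cite{Han} by a necessary and sufficient one. The new condition admits sparse polynomials of arbitrary degree, and also dense polynomials of degree up to $\exp(m^c)$.

Section II introduces the nets, the features and the known results. Section III treats a single polynomial feature, and Section IV treats composite features. Section V contains the main results on generalization, and Section VI concludes. The proofs are in the appendices.

\section{Deep Nets and Data Features}

\subsection{Capacity of deep nets}

Let $\mathbb I=[-1,1]$ and $\sigma(t)=\max\{t,0\}$. A ReLU net of depth $L$ on $\mathbb I^d$ is a function $\vec a\cdot\vec h_L(x)$, where
$$
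\vec h_0(x)=x,\qquad \vec h_k(x)=\sigma\big(W_k\vec h_{k-1}(x)+\vec b_k\big),\quad 1\le k\le L .
$$
Let $\mathcal H_{n,L}$ be the set of all such nets with at most $n$ nonzero entries in $\vec a$, the $W_k$ and the $\vec b_k$ together. The positions and magnitudes of these entries are unrestricted. Every nonzero entry is counted, whereas \cite{Han} counts a shared weight once and does not count fixed weights.

Fix $M\ge1$ and let $\pi_M$ be truncation to $[-M,M]$. We measure capacity on the sample. The following estimate comes from the sign-counting method of \cite{BHLM} and is proved in Appendix C.

\begin{lemma}\label{cover}
Let $1\le L\le n\le m$, $m\ge2$ and $x_1,\dots,x_m\in\mathbb I^d$. In the maximum norm, the set $\{(\pi_Mh(x_i))_{i\le m}:h\in\mathcal H_{n,L}\}$ has a $(40Mm)^{-1}$-net with at most $\exp(CnL\log m)$ elements, where $C$ depends only on $d$ and $M$.
\end{lemma}

\subsection{Data features}

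\begin{definition}
Let $r,c_0>0$ and $s=\lceil r\rceil-1$. The class $\mathcal G$ consists of the functions on $\mathbb I^{d^*}$ whose derivatives of order at most $s$ are bounded by $c_0$, and whose derivatives of order $s$ are H\"older continuous with exponent $r-s$ and constant $c_0$.
\end{definition}

\begin{definition}
The class $\mathcal P^D_{\mu,\jmath}$ consists of the polynomials $P:\mathbb I^D\to\mathbb I$ of degree at most $\jmath$ with at most $\mu$ nonzero coefficients, each of modulus at most $1/2$.
\end{definition}

The coefficients need not have a small sum of moduli. For example, $\frac12\sum_{i\le\mu}(-1)^it^{\alpha_i}$ belongs to $\mathcal P^1_{\mu,\jmath}$ for any increasing even exponents $\alpha_i\le\jmath$.

\begin{assumption}\label{ass}
The $d$ variables are split into groups of sizes $D_1,\dots,D_{d^*}$. The function $f$ has the form (\ref{model}), where $g\in\mathcal G$ and $P_k\in\mathcal P^{D_k}_{\mu,\jmath}$ acts on the $k$-th group.
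\end{assumption}

Write $\mathcal F_{\mu,\jmath}$ for this class and $D=\max_kD_k$. This is \cite[Assumption 1]{Han}, with the bounds on $P_k$ and on the derivatives of $g$ made explicit. The proofs in \cite{Han} use $|P_k|\le1/2$, and our lower bound also holds under that restriction.

We always take $\jmath\ge1$ and $1\le\mu\le\binom{\jmath+D}{D}$. The largest value of $\mu$ imposes no sparsity. Unless stated otherwise, constants depend only on $r,d,c_0$ and $M$. \emph{They never depend on $\mu$ or $\jmath$.}

\subsection{Known learning rates}

Put $\epsilon_m=m^{-2r/(2r+d^*)}$. Theorem 4 of \cite{Han} uses $n\asymp m^{d^*/(2r+d^*)}$ free parameters and $(d^*+s+\jmath)(2\tilde L+8)+4$ layers, where $\tilde L>1/(2\theta)$ for a sufficiently small $\theta>0$. With $\tau_r=\min\{r,1\}$, it assumes
\begin{equation}\label{old}
\mu\le n,\qquad \mu\jmath\le n^{(\tau_rd^*+\theta)/(d^*\tau_r\theta)}.
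\end{equation}
Table \ref{tab} compares it with the other results closest to ours.

\begin{table}[h]
\caption{Learning rates of ERM on deep ReLU nets}\label{tab}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Polynomial features & Depth & Rate\\ \hline
\cite{Han} & subject to (\ref{old}) & order $\jmath$ & $\epsilon_m\log m$\\
\cite{SH} & fixed $\mu,\jmath$ & order $\log m$ & $\epsilon_m\log^3m$\\
\cite{NL} & fixed $\mu,\jmath$ & flexible & $\epsilon_m(\log m)^{2r/(2r+d^*)}$\\
\cite{Nagler} & none ($d^*=d$) & flexible & $\epsilon_m$\\
Theorem \ref{upper} & all $\mu,\jmath$ & bounded & $\epsilon_m+\kappa\log m/m$\\ \hline
\end{tabular}
\end{table}

\section{Depth Selection for the Polynomial Feature}

Polynomials are usually built from chains or trees of product gates \cite{Yar,PV,OS,Han}, so the depth grows with the degree. Moreover, evaluating the monomials one by one at bounded depth multiplies $\mu$ by a power of the inverse accuracy. Our first theorem avoids both costs.

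\begin{theorem}\label{poly}
Let $D\in\mathbb N$ and $A\ge1$. There are $L_1,C\in\mathbb N$, depending only on $D$ and $A$, with the following property. For all $\mu,\jmath$, every $P\in\mathcal P^D_{\mu,\jmath}$ and every integer $N\ge\kappa$, some $h\in\mathcal H_{CN,L_1}$ satisfies
$$
\|P-h\|_{L^\infty(\mathbb I^D)}\le CN^{-A}.
$$
\end{theorem}

The proof, in Appendix A, has one construction for each term of the minimum in (\ref{kappa}).

For $N\ge\mu$, the exponents are stored as weights. We partition the cube so that, on each cell, all but $O(N^{1-1/(2D)})$ monomials merge into one polynomial of bounded degree. The net looks up the remaining monomials and evaluates only those. This resembles the separation of near and far fields in fast summation \cite{GR}.

For $N<\mu$, we expand $P$ in Chebyshev polynomials on dyadic cells, in the spirit of the fast Laplace transform \cite{Rok}. Thus a dense polynomial, with about $\jmath^D$ coefficients, needs only $N\asymp(\log e\jmath)^{2D}$. This saving comes from the coefficient bound that is already part of the model in \cite{Han}.

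\section{Depth Selection for Composite Features}

Combining Theorem \ref{poly} with an approximation of $g$ gives the following theorem, proved in Appendix B.

\begin{theorem}\label{comp}
There are $L_0=L_0(r,d)$ and $C_1,C_2\ge1$ such that, for all $\mu,\jmath$, all $L\ge L_0$ and all $n\ge C_1(\kappa+L)$, every $f\in\mathcal F_{\mu,\jmath}$ has an approximant $h\in\mathcal H_{n,L}$ with
$$
\|f-h\|_{L^\infty(\mathbb I^d)}\le C_2(n\log n)^{-r/d^*}.
$$
\end{theorem}

For $g$ alone, the order $(n\log n)^{-r/d^*}$ is due to Shen, Yang and Zhang \cite{SYZ} when $r\le1$, and to Nagler \cite{Nagler} in general. What Theorem \ref{comp} adds is that the features cost only $O(\kappa)$ further weights and boundedly many further layers. This number of weights cannot be reduced, as we show in Appendix D.

\begin{corollary}\label{size}
Fix $L\ge L_0$ and $A\ge1$. For small $\varepsilon$ and $\kappa\le\varepsilon^{-A}$, the least $n$ for which $\mathcal H_{n,L}$ approximates every $f\in\mathcal F_{\mu,\jmath}$ uniformly within $\varepsilon$ satisfies
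$$
n\asymp\kappa+\varepsilon^{-d^*/r}/\log(1/\varepsilon).
$$
The constants may also depend on $L$ and $A$.
\end{corollary}

\section{Generalization Capability and Its Limit}

Let $(x_i,y_i)_{i=1}^m$, $m\ge2$, be independent samples from a distribution $\rho$ on $\mathbb I^d\times[-M,M]$ with regression function $f_\rho$. The marginal distribution $\rho_X$ is arbitrary. Put
$$
\mathcal E(f)=\int(f(x)-y)^2d\rho,\qquad \mathcal E_m(f)=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
Let $\hat f_{n,L}\in\mathcal H_{n,L}$ be any measurable choice that minimizes $\mathcal E_m$ over $\mathcal H_{n,L}$ to within $1/m$. This estimator knows neither the groups nor the exponents. Our main upper bound, proved in Appendix C, is the following.

\begin{theorem}\label{upper}
Let $f_\rho\in\mathcal F_{\mu,\jmath}$ with arbitrary $\mu$ and $\jmath$. Let $0<\delta<1$, $L\ge L_0$ and
\begin{equation}\label{n}
n=\big\lceil C_1(\kappa+L)+m^{d^*/(2r+d^*)}/\log m\big\rceil .
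\end{equation}
With probability at least $1-\delta$,
\begin{equation}\label{ub}
\mathcal E(\pi_M\hat f_{n,L})-\mathcal E(f_\rho)\le C_3\left[L\,m^{-\frac{2r}{2r+d^*}}+\frac{L(\kappa+L)\log m+\log(2/\delta)}{m}\right].
\end{equation}
For $L\le m$, the same bound holds if $n\in\{L,\dots,m\}$ is instead chosen to minimize $\mathcal E_m(\hat f_{n,L})+C_4nL\log m/m$, for a suitable $C_4=C_4(d,M)$.
\end{theorem}

Every fixed depth $L\ge L_0$ therefore gives the rate (\ref{rate}), even when $\mu$ and $\jmath$ are unknown. To show that this rate is exact, define
$$
\mathcal R_m(\mu,\jmath)=\inf_{\hat f}\ \sup_{\rho:\,f_\rho\in\mathcal F_{\mu,\jmath}}\mathbb E\big[\mathcal E(\hat f)-\mathcal E(f_\rho)\big],
$$
where the infimum is over all estimators. The following lower bound is proved in Appendix D.

\begin{theorem}\label{lower}
For every $0<\zeta<1$ there is $c_\zeta>0$ such that, for all $m\ge2$ and all $\mu,\jmath$,
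$$
\mathcal R_m(\mu,\jmath)\ge c_\zeta\left[m^{-\frac{2r}{2r+d^*}}+\frac{\min\{\kappa,m^{1-\zeta}\}\log m}{m}\right].
$$
Together with Theorem \ref{upper}, this shows that $\mathcal R_m(\mu,\jmath)$ has the order (\ref{rate}), uniformly over $\kappa\le m^{1-\zeta}$.
\end{theorem}

The first term is Stone's rate \cite{Stone}. The second shows that both logarithms in (\ref{kappa}), their exponent $D$, and the factor $\log m$ are all necessary. The last factor arises because an oscillating $g$ separates polynomially many values of each parameter of a feature.

Integrating (\ref{ub}) over $\delta$, and taking $\zeta=r/(2r+d^*)$ in Theorem \ref{lower}, gives the exact replacement for (\ref{old}).

\begin{corollary}\label{iff}
Let $\mu$ and $\jmath$ depend on $m$ in any way. Then $\mathcal R_m(\mu,\jmath)=O(m^{-2r/(2r+d^*)})$ if and only if
\begin{equation}\label{new}
\min\big\{\mu,[\log(e\mu)\log(e\jmath)]^D\big\}=O\big(m^{d^*/(2r+d^*)}/\log m\big).
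\end{equation}
In that case ERM attains this rate at every fixed depth $L\ge L_0$.
\end{corollary}

Under (\ref{old}) with fixed $\theta$, the left side of (\ref{new}) is only $O(\log^{2D}m)$. So the rate has no logarithm anywhere in the range of \cite[Theorem 4]{Han}, and that range can be enlarged in two directions. If $\mu=O(m^{d^*/(2r+d^*)}/\log m)$, the degree is unrestricted. If there is no sparsity, the exact condition is
$$
\log\jmath=O\Big(\big(m^{d^*/(2r+d^*)}/\log m\big)^{1/(2D)}\Big).
$$

\section{Conclusion}

In the model (\ref{model}), the single quantity $\kappa$ determines what the polynomial features cost in weights and in samples. The required depth does not grow with their degree or their number of terms.

Some questions remain. We have not optimized $L_0$, which may exceed the depth in \cite{Han} when $\jmath$ is small. We do not bound the magnitudes of the weights, and the dimension $d$ is fixed. When $\kappa\ge m^{1-o(1)}$, Theorem \ref{lower} excludes every polynomial rate, but we do not determine the exact order. Finally, our results concern the minimizer of the empirical risk and not an algorithm for finding it.

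\section*{Appendix A: Proof of Theorem \ref{poly}}

We may assume that $N$ is large. Put $\eta=N^{-A-1}$. Constants in this appendix may depend on $A$ and on the dimension, and $x_l$ denotes the $l$-th coordinate of $x$.

A \emph{circuit} is a directed acyclic graph whose nodes compute affine functions of their predecessors, possibly followed by $\sigma$. Its size is the number of nodes and edges. All circuits below have depth bounded independently of $N,\mu,\jmath$. Since $t=\sigma(t)-\sigma(-t)$, a circuit of size $W$ and depth $\ell$ belongs to $\mathcal H_{C(\ell W+L),L}$ for every $L\ge\ell$.

A continuous piecewise affine function of one variable with $W$ pieces costs $O(W)$. Maxima, minima and medians of boundedly many numbers cost $O(1)$. So does multiplication of $y\in[-R,R]$ by a bit $b\in\{0,1\}$, for any $R$, because
$$
by=\sigma(y-R(1-b))-\sigma(-y-R(1-b)).
$$

An \emph{entry} is a piecewise affine function of one coordinate of $x$, with jumps allowed. A \emph{scheme} is a circuit whose inputs are entries. Its size includes the number of pieces of each entry. Jumps can be removed by the median device of \cite{LSYZ}; see also \cite{Nagler}.

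\begin{lemma}\label{jump}
If a scheme of size $W$ is within $\varepsilon>0$ of a continuous function $F$ on a closed box in $\mathbb R^k$, then a circuit of size $O(W)$ is within $2\varepsilon$ of $F$ on that box.
\end{lemma}

\begin{IEEEproof}
Let the box be $\mathbb I^k$, and let $Z$ be the finite set of all breakpoints of the entries. For $0\le i\le2k$, let $S_i(t)=(1-\xi)t+\xi i/(2k)$ act coordinatewise. For small $\xi>0$ we have $|F\circ S_i-F|\le\varepsilon$, and the sets $S_i^{-1}Z$ are pairwise disjoint. So are the sets $S_i^{-1}Z'$ for a small neighborhood $Z'$ of $Z$.

Interpolating each entry linearly across the components of $Z'$ gives a circuit $\Phi$ of size $O(W)$. Each coordinate of $x$ lies in at most one set $S_i^{-1}Z'$. Hence at least $k+1$ of the $2k+1$ numbers $\Phi(S_ix)$ are within $2\varepsilon$ of $F(x)$, and so is their median.
\end{IEEEproof}

We say that a function \emph{has a gate} if, for every fixed $\theta>0$, a circuit of size $O(N^\theta)$ computes it within $O(\eta)$. The depth may depend on $\theta$. Put
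$$
G(t)=\exp(-e^{-t}),\qquad\text{so that}\qquad G(t)^\alpha=G(t-\log\alpha)\quad(\alpha>0).
$$

\begin{lemma}\label{gates}
(i) The product of boundedly many numbers of modulus at most $N^{O(1)}$ has a gate.

(ii) Let a product grid divide a box into $W$ cells. A function that is constant on each cell is computed exactly by a scheme of size $O(W)$. A function bounded by $N^{O(1)}$ that is a polynomial of bounded degree on each cell is computed within $O(\eta)$ by a scheme of size $O(W+N^\theta)$, for any fixed $\theta>0$.

(iii) The functions $\cos\pi u$ on $[0,1]$, $\arccos$ on $\mathbb I$, $G$ on $\mathbb R$, and $G^{-1}$ on $[\eta,1-\eta^2]$ have gates.
\end{lemma}

\begin{IEEEproof}
By \cite[Lemma A.3]{PV}, multiplication on $[-2,2]^2$ is computed within $\varepsilon$ with $O(\varepsilon^{-\theta})$ nonzero weights, at a depth depending only on $\theta$. Rescaling and iterating gives (i).

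For (ii), the number of the cell containing $x$ is a sum of one entry per coordinate. A piecewise affine interpolant maps this number to the required value. For a piecewise polynomial, use local coordinates mapping each cell onto the standard cube; these are entries. By equivalence of norms, the local coefficients are at most $N^{O(1)}$. Look them up and apply (i).

For (iii), clip the argument of $\arccos$ to $|u|\le1-\eta^2$ and that of $G$ to $|t|\le\log(1/\eta)$. This costs an error $O(\eta)$. The domain of each function $\varphi$ in the list now splits into $O(\log N)$ intervals $J$ with $|J|^q\sup_J|\varphi^{(q)}|\le C_q$ for all $q\ge1$. For the cosine and $G$, use intervals of length at most one. For $\arccos$ and $G^{-1}$, use dyadic intervals towards the singular endpoints and apply Cauchy's estimate to the derivatives $-(1-u^2)^{-1/2}$ and $-1/(u\log u)$.

Cut each $J$ into $\lceil N^{\theta/2}\rceil$ equal parts and take $q\ge2(A+1)/\theta$. Taylor polynomials of degree $q-1$ then have error $O(\eta)$. Apply (ii) and Lemma \ref{jump}.
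\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{poly}]
The class $\mathcal P^D_{\mu,\jmath}$ is invariant under sign changes of the variables, and the orthant of $x$ can be selected by bits that are entries. By Lemma \ref{jump}, it suffices to find a scheme on $[0,1]^D$ with size $O(N)$ and error $O(N\eta)$.

\medskip\noindent\textbf{Case 1: $N\ge\mu$.}
Write $P(x)=\sum_{i=1}^Nc_i\prod_lx_l^{\alpha_{il}}$, allowing $c_i=0$. For an integer $\alpha\ge1$, let $Z_\alpha=\{u\in[0,1]:\eta\le u^\alpha\le1-\eta\}$. The inequalities $1-\alpha(1-u)\le u^\alpha\le e^{-\alpha(1-u)}$ give
\begin{equation}\label{Z}
u\ge\eta\quad\text{and}\quad \frac\eta\alpha\le1-u\le\frac1{\eta\alpha}\qquad(u\in Z_\alpha).
\end{equation}

\emph{Step 1: exponents as weights.} For each $l$ we construct a scheme $\tau_l$ of size $O(N)$ and numbers $a_{il}$ such that
\begin{equation}\label{mono}
G(\tau_l(u)-a_{il})=u^{\alpha_{il}}+O(\eta)\qquad(0\le u\le1,\ 1\le i\le N).
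\end{equation}
Let $S$ be the union of $Z_1$ and the $Z_{\alpha_{il}}$ with $\alpha_{il}\ge1$. Let $\bar u$ be a point of $S$ nearest to $u$. The open segment between $u$ and $\bar u$ misses $S$, so $|u^{\alpha_{il}}-\bar u^{\alpha_{il}}|\le\eta$ for every $i$.

Let $E\ge0$ be the least integer for which $z:=\eta^{-E}(1-\bar u)>\eta^2$. It is monotone in $\bar u$ and, by (\ref{Z}), takes at most three values on each $Z_\alpha$. Thus $E$ and $z$, as functions of $u$, are entries with $O(N)$ pieces. We have $1-z\in[\eta,1-\eta^2]$, and $z\le\eta$ if $E\ge1$. Since $G^{-1}(1-w)=-\log w+O(w)$ for $0<w\le1/2$, it follows that
$$
G^{-1}(\bar u)=G^{-1}(1-z)+E\log(1/\eta)+O(\eta).
$$
One gate for $G^{-1}$ therefore yields $\tau_l(u)=G^{-1}(\bar u)+O(\eta)$. As $G$ is Lipschitz, (\ref{mono}) holds with $a_{il}=\log\alpha_{il}$ when $\alpha_{il}\ge1$. When $\alpha_{il}=0$, take $a_{il}=2\log\eta$ and use $\bar u^{\eta^2}\ge\eta^{\eta^2}\ge1-\eta$.

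\emph{Step 2: merging most monomials.} Put $K=\lceil N^{1/(2D)}\rceil$ and $\xi=N^{-1/(4D)}$. Fix $l$ and sort the positive exponents $\alpha_{il}$, with multiplicity. Mark the values $0$ and $1$, and every $\lceil N/K\rceil$-th member of the list. The distinct marks are $0=\beta_0<\beta_1<\dots<\beta_{K'}$, with $K'\le K+1$. Set $\beta_{K'+1}=\infty$. For $0\le k\le K'$ define
$$
I_{lk}=\{i:\beta_k<\alpha_{il}<\beta_{k+1}\},\qquad
U_{lk}=\{u\in[0,1]:u^{\beta_k}>1-\eta,\ u^{\beta_{k+1}}<\eta\},
$$
omitting the last inequality when $k=K'$. The sets $I_{lk}$ are disjoint and have at most $N/K$ elements each. The intervals $U_{lk}$ are disjoint, and their union is the complement of $\bigcup_{1\le k\le K'}Z_{\beta_k}$. On $U_{lk}$, every $u^{\alpha_{il}}$ with $i\notin I_{lk}$ is within $\eta$ of one of the constants $0$ and $1$.

Cut $\bigcup_kZ_{\beta_k}$ at the points $1-(1+\xi)^{-j}$, $j\in\mathbb N$. By (\ref{Z}), this gives $O(K\xi^{-1}\log N)$ intervals $J$, each with $|J|\le\xi\,\mathrm{dist}(J,1)$. The binomial theorem gives
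$$
\frac1{q!}\frac{d^q}{du^q}u^\alpha=\binom\alpha qu^{\alpha-q}\le(1-u)^{-q}.
$$
Take $q=\lceil4D(A+1)\rceil$. On each such $J$, \emph{every} power $u^\alpha$, $\alpha\in\mathbb N\cup\{0\}$, is within $\xi^q\le\eta$ of a polynomial of degree less than $q$.

These intervals and the $U_{lk}$ partition the $l$-th axis into $O(N^{1/D})$ parts. Hence they partition the cube into $O(N)$ cells. Call $i$ \emph{exceptional in direction $l$} at $x$ if $x_l\in U_{lk}$ and $i\in I_{lk}$ for some $k$. This property is constant on each cell. On a cell, the sum of the terms that are exceptional in no direction is within $O(N\eta)$ of a polynomial of bounded degree and modulus $O(N)$. By Lemma \ref{gates}(ii), a scheme of size $O(N)$ computes this sum within $O(N\eta)$.

\emph{Step 3: the exceptional monomials.} Set $k_{il}=k$ if $i\in I_{lk}$, and $k_{il}=-1$ if there is no such $k$. Let the entry $k_l(x_l)$ equal $k$ on $U_{lk}$ and $-2$ elsewhere. Then $i$ is exceptional in direction $l$ exactly when $k_l(x_l)=k_{il}$.

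Build one unit for each pair $(l,j)$ with $1\le l\le D$ and $1\le j\le N/K$. Its entries are step functions of $x_l$ with $O(K)$ pieces. On $U_{lk}$ they return the data
$$
c_i,\qquad a_{i1},\dots,a_{iD},\qquad k_{i1},\dots,k_{iD}
$$
of the $j$-th element $i$ of $I_{lk}$. If there is no such element, or if $x_l$ lies in no $U_{lk}$, they return zeros.

The unit computes $c_i\prod_{l'}G(\tau_{l'}(x_{l'})-a_{il'})$ by gates of size $O(K)$. It then multiplies the result by the bits $\min\{1,|k_{l'}(x_{l'})-k_{il'}|\}$ for $l'<l$. By (\ref{mono}), each exceptional term is produced exactly once, in its first exceptional direction, with error $O(\eta)$. There are $O(N/K)$ units of size $O(K)$, and all of them read the same nodes $\tau_{l'}$ and $k_{l'}$. Adding their outputs to the scheme of Step 2 finishes Case 1.

\medskip\noindent\textbf{Case 2: $N<\mu$.}
Now $N\ge[\log(e\mu)\log(e\jmath)]^D$. Put $K=\lceil\log_2\jmath\rceil$ and cut $[0,1]$ at $1-2^{-k}$, $1\le k\le K$. The Bernstein ellipse with parameter $2$ of an interval of length $\ell$ lies within distance $5\ell/8$ of its midpoint. For all our intervals it therefore lies in $\{|z|\le1+1/(8\jmath)\}$. Thus $|P|\le\mu$ on any product of $D$ such ellipses.

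On each cell, expand $P=\sum_\beta a_\beta\prod_lT_{\beta_l}(u_l)$ in Chebyshev polynomials of the local coordinates. The integral formula for $a_\beta$, and Bernstein's estimate \cite[Theorem 8.1]{Tref} in each variable, give
$$
|a_\beta|\le2^D\min\{1,\ \mu2^{-|\beta|}\}.
$$
Keeping only $\beta\in\{0,\dots,p-1\}^D$, with $p=\lceil\log_2(\mu/\eta)\rceil$, causes an error $O(\eta)$. Since $N<\mu\le(\jmath+1)^D$, we have $p\le C\log(e\mu)\le C'\log(e\jmath)$. Hence
$$
p^D(K+1)^D=O(N),\qquad p^D=O(\sqrt N).
$$

Each $a_\beta$ is constant on the cells and costs $O((K+1)^D)$. For $k<p$ we use
$$
T_k(u)=\cos\big(\pi\,\mathrm{dist}(k\vartheta,2\mathbb Z)\big),\qquad\vartheta=\pi^{-1}\arccos u .
$$
The function $\mathrm{dist}(k\vartheta,2\mathbb Z)$ on $[0,1]$ is $k$-Lipschitz and piecewise affine with $O(p)$ pieces. So $T_k$ is computed within $O(p\eta)$ at size $O(\sqrt N)$. One product gate per $\beta$ completes the scheme. Its size is $O(p^D((K+1)^D+\sqrt N))=O(N)$, and its error is $O(p^{D+1}\eta)=O(N\eta)$.
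\end{IEEEproof}

\section*{Appendix B: Proof of Theorem \ref{comp}}

Take $A=(1+r/d^*)/\min\{r,1\}$ in Appendix A. The next lemma also follows from \cite{Nagler}. We give a short proof based on Yarotsky's idea of storing a list of local profiles \cite{Yar}.

\begin{lemma}\label{link}
For $g\in\mathcal G$ and $N\ge2$, a circuit of size $O(N)$ approximates $g$ within $C(N\log N)^{-r/d^*}$. Its depth depends only on $r$ and $d^*$.
\end{lemma}

\begin{IEEEproof}
Split $\mathbb I^{d^*}$ into $K^{d^*}$ equal cubes, where $K=\lfloor N^{1/d^*}\rfloor$. In the local coordinate $w\in\mathbb I^{d^*}$ of a cube, $g$ equals its Taylor polynomial of degree $s$ at the center plus $K^{-r}\gamma(w)$. Here $\gamma\in C\mathcal G$. Lemma \ref{gates}(ii) handles the Taylor polynomials at size $O(N)$.

The class $C\mathcal G$ has a uniform $\varepsilon$-net of at most $\exp(C'\varepsilon^{-d^*/r})$ of its elements \cite{KT}. For a suitable $\varepsilon\asymp(\log N)^{-r/d^*}$, such a net $\gamma_1,\gamma_2,\dots$ has at most $\sqrt N$ elements. Each $\gamma_j$ is within $\varepsilon$ of a step function on $(\log N)^{O(1)}$ grid cells. By Lemmas \ref{gates}(ii) and \ref{jump}, it is within $2\varepsilon$ of a circuit of size $(\log N)^{O(1)}$.

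Evaluate all these circuits at $w$. Look up the index $j_0$ of the profile assigned to the current cube, and select that output with the bits $\sigma(1-|j-j_0|)$. The resulting scheme has size $O(N)$ and error $O(\eta+K^{-r}\varepsilon)$. Apply Lemma \ref{jump}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{comp}]
Let $N\ge\max\{\kappa,2\}$. Regard each $P_k$ as a polynomial in $D$ variables and apply Theorem \ref{poly}. Clip the approximants to $\mathbb I$ and feed them to the circuit of Lemma \ref{link}. The total error is at most
$$
CN^{-A\min\{r,1\}}+C(N\log N)^{-r/d^*}\le C'(N\log N)^{-r/d^*}.
$$
The circuit has size $O(N)$ and depth at most some $L_0(r,d)$. It therefore belongs to $\mathcal H_{C(N+L),L}$ for $L\ge L_0$. Take $N=\lfloor n/(2C)\rfloor$ and $C_1$ large enough.
\end{IEEEproof}

\section*{Appendix C: Proof of Theorem \ref{upper}}

\begin{IEEEproof}[Proof of Lemma \ref{cover}]
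After repeatedly deleting neurons with no nonzero outgoing weight, at most $n$ neurons remain. So we may take all hidden widths equal to $n$. There are then at most $\exp(Cn\log m)$ choices of $n$ positions for the weights. Fix one choice and regard the weights as $n$ real variables.

Any $S$ polynomials of degree at most $q$ in $n$ variables have at most $(8eqS)^n$ sign vectors in $\{-,0,+\}^S$ \cite[Corollary 2.1]{GJ}. Suppose that the signs of all preactivations before layer $k$ are fixed at all sample points. Then the $mn$ preactivations of layer $k$ are fixed polynomials of degree at most $k$ in the weights. Refine the partition of the weight space in this way for $k=1,\dots,L$.

Finally, compare the $m$ outputs with a grid of $[-M,M]$ of mesh less than $(40Mm)^{-1}$. Each of these $L+1$ refinements uses $O(m^2)$ polynomials of degree at most $2m$. This leaves at most $\exp(CnL\log m)$ parts, and one representative of each part gives the net.
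\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{upper}]
The excess risk is at most $4M^2$, so we may assume that the number (\ref{n}) is at most $m$. Put $\Delta(f)=\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_{L^2(\rho_X)}^2$ and $\Delta_m(f)=\mathcal E_m(f)-\mathcal E_m(f_\rho)$.

We use the following case of \cite[Theorem 11.4]{GKKW}. Let a class of functions be bounded by $M$, and let its empirical $L^1$ covering numbers at radius $(40Mm)^{-1}$ be at most $\mathcal N$. Then, for $t>0$,
$$
\mathbb P\{\exists f:\ \Delta(f)\ge2\Delta_m(f)+t+1/m\}\le14\,\mathcal N\exp\big(-mt/(2568M^4)\big).
$$
Truncation does not increase $\mathcal E_m$. By Lemma \ref{cover}, with probability at least $1-\delta/2$,
\begin{equation}\label{unif}
\Delta(\pi_Mh)\le2\Delta_m(h)+C\,\frac{nL\log m+\log(2/\delta)}m\qquad\text{for all }h\in\mathcal H_{n,L}.
\end{equation}

Fix $h_0\in\mathcal H_{n,L}$ with $\|h_0-f_\rho\|_\infty\le\varepsilon=O(1)$. The summands of $\Delta_m(h_0)$ have mean at most $\varepsilon^2$ and modulus $O(\varepsilon)$. By Hoeffding's inequality, $\Delta_m(h_0)\le2\varepsilon^2+C\log(2/\delta)/m$ with probability at least $1-\delta/2$. Since $\Delta_m(\hat f_{n,L})\le\Delta_m(h_0)+1/m$, we obtain
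\begin{equation}\label{oracle}
\Delta(\pi_M\hat f_{n,L})\le4\varepsilon^2+C\,\frac{nL\log m+\log(2/\delta)}m
\end{equation}
with probability at least $1-\delta$. The choice (\ref{n}) satisfies $n\log n\ge cm^{d^*/(2r+d^*)}$. Theorem \ref{comp} therefore allows $\varepsilon^2=Cm^{-2r/(2r+d^*)}$, which proves (\ref{ub}).

For the last assertion, apply (\ref{unif}) with $\delta/m$ to every $n\in\{L,\dots,m\}$. For a suitable $C_4$, all these $n$ then satisfy
$$
\Delta(\pi_M\hat f_{n,L})\le2\big[\Delta_m(\hat f_{n,L})+C_4nL\log m/m\big]+C\log(2/\delta)/m .
$$
The selected $n$ minimizes the bracket, and its value at (\ref{n}) was bounded above.
\end{IEEEproof}

\section*{Appendix D: Proofs of Theorem \ref{lower} and Corollary \ref{size}}

The main tool provides $p$ free values, or $p$ free slopes, at each of $K$ scales, using only $O(Kp)$ monomials.

\begin{lemma}\label{interp}
There are absolute constants $C$ and $b\in2\mathbb N$ with the following property. For all $K,p\in\mathbb N$ there are points $t_\nu\ge G^{-1}(1/4)$ and polynomials $q^0_\nu,q^1_\nu$, $1\le\nu\le Kp$, in the span of $\{u^{ib^k}:1\le i\le10p,\ 1\le k\le K\}$, such that for $j\in\{0,1\}$:

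(a) $(q^j_\nu\circ G)^{(j)}(t_{\nu'})=p^j\delta_{\nu\nu'}$;

(b) $\sum_\nu|(q^j_\nu\circ G)^{(\ell)}(t)|\le Cp^\ell$ for $t\in\mathbb R$ and $\ell=0,1,2$;

(c) for each monomial, the moduli of its coefficients in the $q^j_\nu$ have sum at most $e^{Cp}$.
\end{lemma}

\begin{IEEEproof}
For a polynomial $R$ of degree at most $9p$, put $\Psi_R=G(1-G)R(G)$. We claim that
\begin{equation}\label{decay}
|\Psi_R^{(\ell)}(t)|\le Cp^\ell e^{-|t|}\|R\|_{L^\infty[0,1]},\qquad\ell=0,1,2.
\end{equation}
Indeed, $G(1-G)$ and its first two derivatives are $O(e^{-|t|})$. Write $2G(t)-1=\cos\vartheta(t)$ with $0<\vartheta<\pi$, and put $z=e^{-t}$. Then
$$
\vartheta'=-\frac z{\sqrt{e^z-1}},\qquad\vartheta''=\frac z{\sqrt{e^z-1}}-\frac{z^2e^z}{2(e^z-1)^{3/2}},
$$
and both are bounded. Since $R(G)$ is a trigonometric polynomial in $\vartheta$ of degree at most $9p$, Bernstein's inequality gives (\ref{decay}).

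Let $T(y)=T_{3p}(2y-1)$. Exactly $p$ of its zeros, say $y_1,\dots,y_p$, lie in $(1/4,3/4)$. Let $F_1,\dots,F_p$ be the corresponding Hermite--Fej\'er fundamental polynomials for the full set of $3p$ zeros. They have degree less than $6p$ and satisfy $F_i(y_{i'})=\delta_{ii'}$, $F_i\ge0$ and $\sum_iF_i\le1$ on $[0,1]$ \cite[Chap.~1]{Riv}.

Put $s_i=G^{-1}(y_i)$, so that $|s_i|\le2$. Since $T(G)=\cos3p\vartheta$ and $|\vartheta'(s_i)|\ge c$, we have, for each $j\in\{0,1\}$,
$$
\Psi_{F_iT^j}^{(j)}(s_{i'})=p^j\lambda_i\delta_{ii'}\qquad\text{with }|\lambda_i|\ge c .
$$
For $v\in\mathbb R^{K\times p}$ define
$$
R_k=\sum_{i=1}^p\frac{v_{ki}}{\lambda_i}F_iT^j,\qquad
Y_v(u)=\sum_{k=1}^Ku^{b^k}(1-u^{b^k})R_k(u^{b^k}).
$$
Then $\|R_k\|_{L^\infty[0,1]}\le C\|v\|_\infty$ and $Y_v(G(t))=\sum_k\Psi_{R_k}(t-k\log b)$. By (\ref{decay}), the $\ell$-th derivative of $Y_v\circ G$ is bounded by $Cp^\ell\|v\|_\infty$. Moreover, at $t_{ki}=s_i+k\log b$,
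$$
\big|p^{-j}(Y_v\circ G)^{(j)}(t_{ki})-v_{ki}\big|\le C\|v\|_\infty/b .
$$
For a large even $b$, the map $v\mapsto\big(p^{-j}(Y_v\circ G)^{(j)}(t_{ki})\big)_{k,i}$ therefore has an inverse of norm at most $2$ on $\ell^\infty$. Let the $q^j_\nu$ be the polynomials $Y_v$ for which $v$ is the preimage of a unit vector. This gives (a). Applying the derivative bounds to preimages of sign vectors gives (b).

The coefficients of $R_k$ are at most $e^{Cp}\|v\|_\infty$, as its Chebyshev expansion shows. Each exponent has the form $ib^k$ with $i\le10p$ for at most $10p$ values of $k$. So the coefficients of $Y_v$ are at most $e^{C'p}\|v\|_\infty$, and (c) follows in the same way as (b).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{lower}]
We use Fano's inequality \cite[Chap.~2]{Tsy} in the following form. Suppose that $V\ge16$ functions in $\mathcal F_{\mu,\jmath}$ are bounded by $a\le M$ and are $\varrho$-separated in some $L^2(\rho_X)$. Then
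\begin{equation}\label{fano}
ma^2\le\tfrac14M^2\log V\quad\Longrightarrow\quad\mathcal R_m(\mu,\jmath)\ge\varrho^2/8 .
\end{equation}
To see this, let $y=\pm M$ have conditional mean $f(x)$. Its Kullback--Leibler divergence from a fair sign is at most $a^2/M^2$. The mutual information is thus at most $ma^2/M^2$, and every test errs with average probability at least $1/2$.

\emph{Step 1: the first term.} This step is classical. Let each $P_k$ be half of one variable, and let $\rho_X$ be uniform. Split $[-1/2,1/2]^{d^*}$ into $K^{d^*}$ cubes, with $K=\lceil Cm^{1/(2r+d^*)}\rceil$. Let $g$ be a signed sum of rescaled copies of a smooth bump, one per cube, of height $a=cK^{-r}$. The Varshamov--Gilbert bound gives $\log V\ge c'K^{d^*}$ and $\varrho\ge c'a$, with $c'$ independent of $c$. For small $c$, (\ref{fano}) gives $\mathcal R_m\ge c''m^{-2r/(2r+d^*)}$.

Put $k_0=\min\{\kappa,m^{1-\zeta}\}$. It remains to prove $\mathcal R_m\ge ck_0\log m/m$, where constants may now depend on $\zeta$. By Step 1 we may assume that $m$ is large and that $k_0\ge m^{d^*/(4r+2d^*)}$. Since $k_0\le\mu\le(\jmath+1)^D$ and $k_0\le C(\log e\jmath)^{2D}$, both $\mu$ and $\log\jmath$ then exceed a fixed positive power of $m$.

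\emph{Step 2: polynomials with about $k_0$ free slopes.} Let $C_0$ be $D$ times the constant in Lemma \ref{interp}(c). Fix $c_*>0$ such that
$$
c_*C_0\le\min\{1/(8D),\ \zeta/(16r)\},\qquad c_*\log b\le1/2 .
$$
Set
$$
p=\Big\lfloor\min\Big\{c_*\log\mu,\frac{k_0^{1/D}}{10}\Big\}\Big\rfloor,\qquad
K=\Big\lfloor\min\Big\{c_*\log\jmath,\frac{k_0^{1/D}}{10p}\Big\}\Big\rfloor,\qquad I=\{1,\dots,Kp\}^D .
$$
Then $p,K\ge1$ and $(10Kp)^D\le k_0$. Also $Kp\ge c\min\{\log\mu\log\jmath,k_0^{1/D}\}$, so $|I|\ge c'k_0$. For $v\in[0,1]^I$ put
$$
Q_v(x)=\sum_{\nu\in I}v_\nu\,q^1_{\nu_1}(x_1)\prod_{l=2}^Dq^0_{\nu_l}(x_l).
$$
By Lemma \ref{interp}, $Q_v$ has at most $k_0$ terms, coefficients of modulus at most $e^{C_0p}$, and degree at most $10Dpb^K$. It is even in each variable, so (b) gives $|Q_v|\le C$ on $\mathbb I^D$. By (a), (b) and Taylor's formula,
\begin{equation}\label{slope}
Q_v\big(G(t_{\nu_1}+z/p),G(t_{\nu_2}),\dots,G(t_{\nu_D})\big)=\varphi_{v,\nu}+v_\nu z+O(z^2),
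\end{equation}
where $\varphi_{v,\nu}$ does not depend on $z$.

\emph{Step 3: reducing the coefficients.} Put $\gamma=m^{-\zeta/(4r)}$ and $\Lambda=\lfloor m^{\zeta/(24r)}\rfloor$. Let $B=1$ if $\mu\le m^2$, and let $B=\lceil e^{C_0p}\rceil$ otherwise. With $H=B\Lambda^4$, define
$$
P_v(x)=\gamma\,Q_v(x_1^H,x_2,\dots,x_D)\cdot\frac1B\sum_{i=0}^{B-1}x_1^i .
$$
We check that $P_v\in\mathcal P^D_{\mu,\jmath}$ for large $m$.
\begin{itemize}
\item Its modulus on $\mathbb I^D$ is at most $C\gamma\le1/2$.
\item Since $H\ge B$, the last factor spreads each monomial over $B$ monomials without overlap. The coefficients are thus at most $\gamma e^{C_0p}/B$. This is at most $m^{-\zeta/(8r)}$ if $\mu\le m^2$, and at most $\gamma$ otherwise.
\item There are at most $Bk_0$ terms. If $\mu\le m^2$, then $Bk_0=k_0\le\mu$. Otherwise $Bk_0\le2\mu^{1/8}m\le\mu$.
\item We have $B\le2(\jmath+1)^{1/8}$, $b^K\le\jmath^{1/2}$ and $p\le C\log\jmath$. The degree is therefore at most $C\Lambda^4\jmath^{5/8}\log\jmath$. This is at most $\jmath$, because $\log\jmath$ exceeds a power of $m$.
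\end{itemize}

\emph{Step 4: an oscillating outer function.} Put $\omega=2\pi\Lambda^3/\gamma$ and $a^2=c_1|I|\log m/m$, with $c_1\le1$ to be chosen. Since $a\omega^r\le Cm^{-\zeta/8}\sqrt{\log m}$, the function $a\sin(\omega\,\cdot)$ of one feature belongs to $\mathcal G$ for large $m$. Use a group of size $D$ and set the other features to zero. Then
$$
f_w=a\sin(\omega P_{w/\Lambda})\in\mathcal F_{\mu,\jmath}\qquad\text{for all }w\in\{1,\dots,\Lambda\}^I .
$$
To define $\rho_X$, draw $\nu\in I$ and $u\in[0,1]$ uniformly and independently, and put
$$
x_1=G\big(t_{\nu_1}+u/(p\Lambda^2)\big)^{1/H},\qquad x_l=G(t_{\nu_l})\quad(2\le l\le D).
$$
The remaining variables are zero. Since $x_1^H\ge1/4$, the last factor of $P_v$ equals $1+O(\Lambda^{-4})$. Hence (\ref{slope}) with $z=u/\Lambda^2$ gives
$$
f_w(x)=a\sin(\psi_{w,\nu}+2\pi w_\nu u)+O(a/\Lambda),
$$
with phases $\psi_{w,\nu}$ independent of $u$.

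Two such sines with distinct positive integer frequencies are at distance $1$ in $L^2[0,1]$, whatever their phases. If $w$ and $w'$ differ in at least $|I|/2$ places, it follows that
$$
\|f_w-f_{w'}\|_{L^2(\rho_X)}\ge a/\sqrt2-O(a/\Lambda)\ge a/2 .
$$
A Hamming ball of radius $|I|/2$ has at most $2^{|I|}\Lambda^{|I|/2}$ points. So there is a family of $V$ vectors, pairwise differing in at least $|I|/2$ places, with
$$
\log V\ge|I|\log(\sqrt\Lambda/2)\ge c|I|\log m .
$$
For small $c_1$, (\ref{fano}) yields $\mathcal R_m\ge a^2/32\ge c'k_0\log m/m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{size}]
Theorem \ref{comp} gives the upper bound, and in particular $n\le\varepsilon^{-C}$. For the lower bound we may assume $n\ge L$, at the cost of a constant factor. Put $m=\lceil n\varepsilon^{-2}\log(1/\varepsilon)\rceil$. Then $\log m\asymp\log(1/\varepsilon)$, so there is a fixed $\zeta\in(0,1)$ with $m^\zeta\le1/\varepsilon$.

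By (\ref{oracle}), $\mathcal R_m\le C\varepsilon^2\le C'n\log m/m$. The first term in Theorem \ref{lower} now gives $m\ge c\varepsilon^{-2-d^*/r}$, that is, $n\ge c'\varepsilon^{-d^*/r}/\log(1/\varepsilon)$. The second gives $\min\{\kappa,m^{1-\zeta}\}\le Cn$. Since $m^{1-\zeta}\ge n/\varepsilon$, we conclude that $\kappa\le Cn$ for small $\varepsilon$.
\end{IEEEproof}

\end{document}
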